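\documentclass[12pt,a4paper]{article}
\usepackage{latexsym,amsmath,amssymb}
\def\T{^\top}
\def\R{{\mathbb R}}
\def\eps{\varepsilon}
\def\norm#1{\|#1\|}
\def\irg#1#2{\in[#1\!:\!#2]}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill$\Box$\par\medskip}

\begin{document}
\title{Extended Trust-Region Problems without Hidden Convexity:\\
Exact Copositive Relaxations of Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bomze, Jeyakumar and Li proved that a copositive relaxation of the extended trust region problem is exact if a certain joint range is closed and convex. We show that no such hypothesis is needed once the relaxation is enlarged polynomially. For any fixed number of quadratic constraints and arbitrarily many linear ones, every feasible rational instance can be converted in polynomial time into a program over the classical copositive cone with the same optimal value. The proof rests on an explicit strengthening of their relaxation, defined for real data over any polytope, for which a supporting paraboloid of the joint range takes the place of a supporting hyperplane. A finite level of this explicit relaxation is exact whenever the minimizer is unique and satisfies the second-order sufficient conditions.
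\end{abstract}

\section{Introduction}

This paper deals with the extended trust region problem
\[
\mathrm{(P)}\qquad z^*:=\inf\{f_0(x):\ f_i(x)\le 0,\ i\irg1k,\ \ x\in P\},\qquad P:=\{x\in\R^n: Bx\le b\},
\]
where $k\ge1$, the functions $f_i(x)=x\T Q_ix+2q_i\T x+f_i(0)$ are arbitrary quadratics, and the feasible set is assumed non-empty. The model of Bomze, Jeyakumar and Li \cite{BJL} has $k=2$ and $f_2(x)=\norm{Ax-a}^2-1$. It includes the trust region problem and the Celis--Dennis--Tapia (CDT) problem with additional linear constraints, and it is NP-hard.

Semidefinite relaxations of (P) are exact in special cases, for instance for one ball with non-intersecting linear constraints \cite{BY}. The CDT problem is polynomially solvable \cite{Bie} but can have a Lagrangian duality gap \cite{AZ}; see \cite{BA} for recent tighter relaxations. Lasserre's hierarchy \cite{Las} converges finitely under an archimedean assumption and standard optimality conditions \cite{Nie}, but this result gives no bound on the size of the exact relaxation.

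Burer \cite{Bur} showed that the classical copositive cone and its dual describe every linearly constrained mixed-binary quadratic problem exactly. For general quadratic constraints, exact formulations have been obtained by changing the cone, either to complete positivity over non-polyhedral cones \cite{BMP,BD} or to tensors \cite{PVZ}. For the classical cone, the exactness results we know of are conditional \cite{Bom,BJL,CJL}. The relaxation of \cite{BJL} has the value
\begin{equation}\label{old}
z^*_{\rm COP}=\sup_{u\in\R^{k+1}_+}\ \inf_{s\ge0,\,x}\Big\{f_0(x)+\sum_{i=1}^ku_if_i(x)+u_{k+1}\norm{Bx+s-b}^2\Big\},
\end{equation}
and the main result \cite[Theorem 4.1]{BJL} states that $z^*_{\rm COP}=z^*$ if
\[
\Omega:=\{(f_0(x),\ldots,f_k(x),\norm{Bx+s-b}^2): s\ge0,\ x\in\R^n\}+\R^{k+2}_+
\]
is closed and convex. Chieu, Jeyakumar and Li \cite{CJL} weakened this type of assumption to convexifiability: the joint range and its closed convex hull have to agree on the objective axis. Further sufficient conditions for convexity of joint ranges appear in \cite{Huy}. These hypotheses can fail already for one variable and one ball (Example~\ref{ex}).

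We keep the cone used in \cite{BJL} and enlarge the matrix. This leads to two results.
\begin{itemize}
\item For bounded $P$ we define explicit copositive relaxations with values $z_r^*\in[z^*_{\rm COP},z^*]$ and with matrix order linear in the level $r$. They are exact under a geometric condition in which supporting hyperplanes are replaced by supporting paraboloids (Theorem~\ref{geo}). The condition covers the hypothesis of \cite{BJL}, and also every instance with a unique minimizer that satisfies the second-order sufficient conditions. In the latter case, for fixed $k$ and rational data, a polynomial level suffices (Theorem~\ref{level}).
\item Our main result (Theorem~\ref{main}) removes the geometric hypothesis. For fixed $k$, \emph{every} rational instance of (P) has an exact copositive relaxation that can be written down in polynomial time. We assume no convexity, closedness, boundedness, constraint qualification, or existence or uniqueness of a minimizer. To our knowledge this is new even for one ball with linear constraints.
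\end{itemize}
Discretization followed by Burer's theorem cannot give these results. Rational mixed-binary quadratic problems with linear constraints have rational optimal values, whereas $\min\{x_1+x_2:\norm x^2\le1\}=-\sqrt2$.

Several ingredients are borrowed. The tent-map expansion of a square is due to Yarotsky \cite{Yar}, and Beach, Hildebrand and Huchette \cite{BHH} used it for approximate mixed-integer formulations. Supporting paraboloids come from Rockafellar's augmented Lagrangian duality \cite{Roc}. The augmented Lagrangian of (P) has degree four; our key observation is that, after the tent-map expansion, a quadratic function can do its work. The main theorem also uses ideas of Barvinok \cite{Bar} and Grigoriev and Pasechnik \cite{GP} on systems of few quadratics, and the fact, exploited in \cite{KLL}, that an algebraic number of bounded degree and height is determined by a short approximation.

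Section 2 collects notation and two elementary facts. Section 3 defines the relaxations, and Section 4 gives conditions for their exactness. Section 5 contains the polynomial bounds and the main theorem.

\section{Preliminaries}

We write $[1\!:\!k]=\{1,\ldots,k\}$, $f=(f_1,\ldots,f_k)\T$ and $\langle S,W\rangle={\rm trace}(SW)$. The Shor matrix $M(q)$ of a quadratic function $q$ is the symmetric matrix with $q(y)=[1,y\T]M(q)[1,y\T]\T$, and $J_0:=M(1)$.

A symmetric matrix is \emph{$\Upsilon$-copositive} if its quadratic form is nonnegative on the cone $\Upsilon$, and \emph{copositive} if this holds for the nonnegative orthant. As in \cite{BJL}, $\Upsilon$ will always be the product of an orthant, which carries the homogenizing coordinate and the slack variables $s$, and a Euclidean space. Writing free variables as differences of nonnegative ones turns $\Upsilon$-copositivity and positive semidefiniteness into copositivity. Several such constraints, and scalar inequalities, can be merged by a direct sum. So all our relaxations are linear programs over one classical copositive cone.

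The first lemma is a dual form of the bounded case of Burer's theorem \cite{Bur}; see also \cite{KKT}.

\begin{lemma}\label{pen}
Let $D=\{y:Cy\le d\}$ be a polytope, let $\kappa$ be a quadratic function that is nonnegative on $D$, and suppose $Y:=\{y\in D:\kappa(y)=0\}\ne\emptyset$. Then, for every quadratic function $q$,
\[
\min_Yq=\sup\{\mu:\ \theta\in\R^2_+,\ M(q+\theta_1\kappa+\theta_2\norm{Cy+s-d}^2)-\mu J_0\mbox{ is $\Upsilon$-copositive}\}.
\]
\end{lemma}
\begin{proof}
Evaluation at $y\in Y$ and $s=d-Cy$ gives ``$\ge$''. For the converse we use twice the following consequence of compactness: if $\varphi$ and $\chi\ge0$ are continuous on a compact set and $\varphi>0$ wherever $\chi=0$, then $\varphi+\theta\chi>0$ for large $\theta$.

Let $\mu<\min_Yq$. Then $q+\theta_1\kappa-\mu>0$ on $D$ for some $\theta_1\ge0$. Let $(y_0,s,y)\in\Upsilon$ be a unit vector with $Cy+s=y_0d$. Since $D$ is non-empty and bounded, $y_0>0$ and $y/y_0\in D$. Thus the homogenization of $q+\theta_1\kappa-\mu$ is positive at this vector. A second application, on the set of unit vectors of $\Upsilon$, yields $\theta_2$.
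\end{proof}

On $[0,1]$ put $\pi(t):=t(1-t)$ and $\tau(t):=\min\{2t,2-2t\}$. The $r$-fold iterate $\tau^r$ of the tent map $\tau$ is $2^r$-Lipschitz. On both halves of $[0,1]$ one checks that $4\pi(t)=\tau(t)+\pi(\tau(t))$. Iteration gives the identity underlying \cite{Yar}:
\begin{equation}\label{tent}
\pi(t)=\sum_{l=1}^r4^{-l}\tau^l(t)+4^{-r}\pi(\tau^r(t)).
\end{equation}

\section{Folded relaxations for extended trust region problems}

In Sections 3 and 4 the polyhedron $P$ is bounded. If the feasible set is bounded, as in the extended CDT problem, this is achieved by adding redundant box constraints. For later use we allow a set $\mathcal B$ of binary variables, with $0\le x_\iota\le1$ on $P$ for $\iota\in\mathcal B$. The constraint $x\in P$ in (P) is then replaced by
\[
x\in X:=\{x\in P:x_\iota\in\{0,1\}\mbox{ for }\iota\in\mathcal B\}.
\]
Unless stated otherwise, $\mathcal B=\emptyset$. The construction below, Lemma~\ref{key} and Theorem~\ref{geo} are valid for any $\mathcal B$.

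Write $x\T Q_ix$ as a linear combination of at most $n$ squares of linear forms, using only the variables that occur in it. If such a form $\lambda$ satisfies $|\lambda|\le\rho$ on $P$ with $\rho>0$, then $\lambda^2=\rho^2(1-4\pi(t))$ for $t=(\lambda+\rho)/(2\rho)$. Hence
\begin{equation}\label{dec}
f_i(x)=\ell_i(x)-\sum_ja_{ij}\,\pi(t_{ij}(x)),\qquad i\irg1k,
\end{equation}
with affine functions $\ell_i,t_{ij}$ and $t_{ij}(P)\subseteq[0,1]$. For rational data we obtain \eqref{dec} in polynomial time by symmetric Gaussian elimination. Define
\[
\alpha_i:=\sum_j|a_{ij}|,\qquad\alpha:=\max_i\alpha_i,\qquad
\Delta_i(x-\bar x):=2\alpha_i\sum_j|a_{ij}|\,(t_{ij}(x)-t_{ij}(\bar x))^2 .
\]
Each $\Delta_i$ is a positive semidefinite quadratic form. Let $\beta$ be the largest eigenvalue of $\sum_i\Delta_i$.

\subsection*{Copositive relaxation of level $r$}

Fix an integer $r\ge0$ and put $\eps:=4^{-r}$. We introduce variables $g_{ijl}$, $l\irg1r$, and $h_{ij}$, and write $g_{ij0}:=t_{ij}(x)$ and $y=(x,g,h)$. Let $D_r=\{y:Cy\le d\}$ be the polytope given by $x\in P$ and
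\begin{gather*}
0\le g_{ijl}\le\min\{2g_{ij,l-1},\,2-2g_{ij,l-1}\},\qquad|h_{ij}|\le\tfrac12,\\
\hat f_i(y):=\ell_i(x)-\sum_ja_{ij}\Big(\sum_{l=1}^r4^{-l}g_{ijl}+\eps h_{ij}\Big)\le0 .
\end{gather*}
The quadratic function
\[
\kappa(y):=\sum_{i,j,l}(2g_{ij,l-1}-g_{ijl})(2-2g_{ij,l-1}-g_{ijl})+\sum_{\iota\in\mathcal B}x_\iota(1-x_\iota)
\]
is nonnegative on $D_r$. Its zero set $Y_r\subseteq D_r$ consists of the points of $D_r$ with $x\in X$ and $g_{ijl}=\tau^l(t_{ij}(x))$. Put
\[
e_{ij}:=h_{ij}-\pi(g_{ijr}),\qquad w_i(y):=\eps\sum_ja_{ij}e_{ij},\qquad
W_{ij}:=h_{ij}\begin{bmatrix}1&g_{ijr}\\ g_{ijr}&g_{ijr}-h_{ij}\end{bmatrix}.
\]
By \eqref{tent} and \eqref{dec}, $f_i(x)=\hat f_i(y)+w_i(y)$ whenever $g_{ijl}=\tau^l(t_{ij}(x))$ for all $j,l$. As $|e_{ij}|\le1$ on $D_r$, we get
\begin{equation}\label{res}
f(x)\le w(y)\quad\mbox{and}\quad\norm{w(y)}_\infty\le\eps\alpha\qquad\mbox{for all }y\in Y_r .
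\end{equation}

By \emph{multipliers} we mean numbers $\xi_{ij}\in\R$ and positive semidefinite $2\times2$ matrices $S_{ij}$. The Lagrangian
\[
\mathcal L(y):=f_0(x)+\sum_{i,j}\big(\xi_{ij}e_{ij}-\langle S_{ij},W_{ij}\rangle\big)
\]
is quadratic in $y$ and affine in $(\xi,S)$. The \emph{folded relaxation} of level $r$ is
\[
({\rm COP}_r)\qquad
\begin{aligned}
z_r^*:=\sup\{\mu:\ &M(\mathcal L+\theta_1\kappa+\theta_2\norm{Cy+s-d}^2)-\mu J_0\mbox{ is $\Upsilon$-copositive},\\
&\theta\in\R^2_+,\ \xi_{ij}\in\R,\ S_{ij}\succeq0\}.
\end{aligned}
\]
The order of this matrix exceeds that in \cite{BJL} by $O(kn(r+1))$. The lifting does not depend on $f_0$.

For $x\in X$, let $y^0(x)$ be the point with $g_{ijl}=\tau^l(t_{ij}(x))$ and $h_{ij}=\pi(g_{ijr})$. There $e_{ij}=0$ and $W_{ij}=\pi(g_{ijr})[1,g_{ijr}]\T[1,g_{ijr}]\succeq0$, so $W_{ij}$ is a localizing matrix in the sense of \cite{Las}. Consequently
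\begin{equation}\label{lift}
\mathcal L(y^0(x))\le f_0(x),
\end{equation}
and $y^0(x)\in Y_r$ if $x$ is feasible. Lemma~\ref{pen} now gives the semi-Lagrangian form of the relaxation and its validity:
\begin{equation}\label{semi}
z_r^*=\sup_{\xi,S}\ \min_{y\in Y_r}\mathcal L(y)\ \le\ z^* .
\end{equation}
For $u\in\R_+^k$, the choice $\xi_{ij}=\eps u_ia_{ij}$, $S_{ij}=0$ gives $\mathcal L=f_0+u\T w\ge f_0+u\T f$ on $Y_r$. Comparison with \eqref{old} shows that
\[
z^*_{\rm COP}\le z_r^*\le z^*\qquad\mbox{for all }r\ge0 .
\]

\begin{example}\label{ex}{\bf(A gap in the original relaxation)}
Minimize $-x^2+x/2$ subject to $x^2-1\le0$ and $x\in P=[0,3]$. Then $z^*=-\frac12$. Evaluating \eqref{old} at $x=0$ and $x=3$ gives
\[
z^*_{\rm COP}\le\max_{u\ge0}\min\{-u,\,8u-\tfrac{15}2\}=-\tfrac56 .
\]
Thus an unconditional exactness theorem requires a larger relaxation than \eqref{old}. We shall see that $z_3^*=z^*$.
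\end{example}

\section{Tightness of the folded relaxation}

\subsection*{A geometric condition for exactness}

The next lemma shows that the quadratic function $\mathcal L$ can dominate an augmented Lagrangian, up to an error of order $4^{-r}\norm{x-\bar x}^2$.

\begin{lemma}\label{key}
For all $\bar x\in P$, $u\in\R^k$ and $c_1,\ldots,c_k\ge0$ there are multipliers such that
\[
\mathcal L(y)\ge f_0(x)+u\T w(y)+\sum_{i=1}^kc_i\big[w_i(y)^2-\eps\Delta_i(x-\bar x)\big]\qquad\mbox{for all }y\in Y_r .
\]
\end{lemma}
\begin{proof}
Put $\bar g_{ij}:=\tau^r(t_{ij}(\bar x))$, $\bar S_{ij}:=[-\bar g_{ij},1]\T[-\bar g_{ij},1]$, $\delta_{ij}:=g_{ijr}-\bar g_{ij}$, and
\[
\psi_{ij}:=-\pi(\bar g_{ij})e_{ij}-\langle\bar S_{ij},W_{ij}\rangle .
\]
Let $y\in Y_r$ and drop the indices. Since $g-h=g^2-e$, we have $\langle\bar S,W\rangle=h(\delta^2-e)$. Using $h=e+\pi(g)$, $h\le\frac12$ and $|\pi(g)-\pi(\bar g)|\le|\delta|$, we obtain
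\begin{equation}\label{psi}
\psi=e^2+(\pi(g)-\pi(\bar g))e-h\delta^2\ \ge\ e^2-|\delta||e|-\tfrac12\delta^2\ \ge\ \tfrac12e^2-\delta^2 .
\end{equation}
Now choose
\[
\rho_{ij}:=2c_i\eps^2\alpha_i|a_{ij}|,\qquad S_{ij}:=\rho_{ij}\bar S_{ij},\qquad\xi_{ij}:=\eps u_ia_{ij}-\rho_{ij}\pi(\bar g_{ij}),
\]
so that $\mathcal L=f_0+u\T w+\sum_{i,j}\rho_{ij}\psi_{ij}$. The Cauchy--Schwarz inequality gives $w_i^2\le\eps^2\alpha_i\sum_j|a_{ij}|e_{ij}^2$. The Lipschitz bound for $\tau^r$ gives $\eps\delta_{ij}^2\le(t_{ij}(x)-t_{ij}(\bar x))^2$. Hence \eqref{psi} implies $\sum_j\rho_{ij}\psi_{ij}\ge c_i[w_i^2-\eps\Delta_i(x-\bar x)]$ for each $i$.
\end{proof}

For $\mu\in\R$, $\bar x\in P$, $u\in\R^k$, $c,\gamma\ge0$ and $\omega>0$, consider the condition
\[
{\rm(G)}\qquad
\begin{gathered}
f_0(x)+u\T w+c\norm w^2\ge\mu+\gamma\norm{x-\bar x}^2\\
\mbox{whenever }x\in X,\ f(x)\le w,\ \norm w_\infty\le\omega .
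\end{gathered}
\]
It says that the joint range $\{(f_0(x)-\gamma\norm{x-\bar x}^2,f(x)):x\in X\}+\R_+^{k+1}$ lies, near the objective axis, above the concave paraboloid $w_0=\mu-u\T w-c\norm w^2$.

\begin{thm}\label{geo}
If {\rm(G)} holds, then $z_r^*\ge\mu$ for every $r$ with $4^r\omega\ge\alpha$ and $4^r\gamma\ge c\beta$. In particular, if {\rm(G)} holds with $\mu=z^*$ and $\gamma>0$, then
\[
z_r^*=z^*\qquad\mbox{whenever}\qquad4^r\ge\max\{\alpha/\omega,\ c\beta/\gamma\}.
\]
\end{thm}
\begin{proof}
Apply Lemma~\ref{key} with all $c_i=c$. By \eqref{res} we may use (G) with $w=w(y)$, and so
\begin{equation}\label{grow}
\mathcal L(y)\ge\mu+(\gamma-\eps c\beta)\norm{x-\bar x}^2\ge\mu\qquad\mbox{on }Y_r .
\end{equation}
Both claims follow from \eqref{semi}.
\end{proof}

If $\Omega$ is closed and convex, the separation argument of \cite{BJL} yields (G) with $c=\gamma=0$, for every $\mu<z^*$ and every $\omega$. So that hypothesis is the flat case of Theorem~\ref{geo}, in which all levels are exact. Without any hypothesis, compactness yields (G) for each $\mu<z^*$ with $u=0$, $c=\gamma=0$ and small $\omega$. Hence $z_r^*\to z^*$ always.

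\begin{example}
In Example~\ref{ex} we have $f_1(x)=3x-1-9\pi(x/3)$, so $\alpha=9$ and $\beta=18$. The function $\frac34w+\frac38w^2$ increases for $w\ge-1$. For $x\ge0$ and $w\ge x^2-1$ it follows that
\[
f_0(x)+\tfrac34w+\tfrac38w^2\ge-\tfrac12+(x-1)^2\big(\tfrac38(x+1)^2-\tfrac14\big)\ge-\tfrac12+\tfrac18(x-1)^2 .
\]
Thus {\rm(G)} holds for every $\omega$, with $c\beta/\gamma=54$, and $z_r^*=z^*$ for all $r\ge3$.
\end{example}

Condition (G) describes exactly when some level certifies optimality together with quadratic growth. Below we assume $\alpha_i>0$ for all $i$; this is harmless, because affine constraints can be moved into $P$.

\begin{prop}
For $\bar x\in P$ the following are equivalent.
\begin{description}
\item[(a)] Condition {\rm(G)} holds with $\mu=z^*$, some $\gamma>0$ and some $u,c,\omega$.
\item[(b)] For some $r$, some $\gamma'>0$ and some multipliers, $\mathcal L(y)\ge z^*+\gamma'\norm{x-\bar x}^2$ on $Y_r$.
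\end{description}
\end{prop}
\begin{proof}
For large $r$, \eqref{grow} shows that (a) implies (b). Assume (b). Let $x\in X$, $w\ge f(x)$ and $\norm w_\infty\le\omega:=\frac\eps4\min_i\alpha_i$. Add ${\rm sign}(a_{ij})w_i/(\eps\alpha_i)$ to each coordinate $h_{ij}$ of $y^0(x)$. This gives a point $y=y^0(x)+Ew$, where $E$ is a fixed matrix. It satisfies $|h_{ij}|\le\frac12$ and $w(y)=w$, so $\hat f_i(y)=f_i(x)-w_i\le0$ and $y\in Y_r$.

Put $u:=E\T\nabla\mathcal L(y^0(\bar x))$. As $\mathcal L$ is quadratic and $y^0$ is Lipschitz, Taylor expansion at $y^0(x)$ and \eqref{lift} give a constant $K$, independent of $(x,w)$, with
\[
z^*+\gamma'\norm{x-\bar x}^2\le\mathcal L(y)\le f_0(x)+u\T w+K\norm{x-\bar x}\norm w+K\norm w^2 .
\]
This implies (G) with $\gamma=\gamma'/2$ and $c=K+K^2/(2\gamma')$.
\end{proof}

\subsection*{Second-order conditions}

At a unique minimizer, (G) follows from local information. The argument is standard for augmented Lagrangians \cite{Roc}. The Hessian of the Lagrangian may be indefinite.

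\begin{prop}\label{sosc}
Let $\bar x$ be the unique global minimizer of {\rm(P)}. Suppose that $u\in\R_+^k$ satisfies $u\T f(\bar x)=0$ and $\nabla(f_0+u\T f)(\bar x)\T(x-\bar x)\ge0$ for all $x\in P$. Put $H_u:=Q_0+\sum_iu_iQ_i$. Suppose that $v\T H_uv>0$ for every non-zero $v\in\R_+(P-\bar x)$ such that $\nabla f_i(\bar x)\T v\le0$ for $i=0$ and for all active $i$. Then {\rm(G)} holds with $\mu=z^*$ and some $\gamma>0$. Hence $z_r^*=z^*$ for all large $r$.
\end{prop}
\begin{proof}
Otherwise, for each integer $\nu\ge1$ there are $x_\nu\in P$ and $w_\nu\ge f(x_\nu)$ with $\norm{w_\nu}_\infty\le1/\nu$ such that $v_\nu:=x_\nu-\bar x$ satisfies
\begin{equation}\label{bad}
f_0(x_\nu)+u\T w_\nu+\nu\norm{w_\nu}^2<z^*+\norm{v_\nu}^2/\nu .
\end{equation}
Every accumulation point of $(x_\nu)$ is a minimizer, so $v_\nu\to0$. The first-order assumptions give $f_0(x_\nu)+u\T w_\nu\ge z^*+v_\nu\T H_uv_\nu$. Therefore
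\[
v_\nu\T H_uv_\nu+\nu\norm{w_\nu}^2<\norm{v_\nu}^2/\nu .
\]
It follows that $v_\nu\ne0$ and $\norm{w_\nu}=o(\norm{v_\nu})$. Let $v$ be an accumulation point of $v_\nu/\norm{v_\nu}$. It lies in the closed cone $\R_+(P-\bar x)$ and satisfies $v\T H_uv\le0$. From \eqref{bad} and $f(x_\nu)\le w_\nu$ we get $\nabla f_i(\bar x)\T v\le0$ for $i=0$ and all active $i$. This is a contradiction.
\end{proof}

\begin{rem}
Vary $q_0$, $b$ and the constants $f_i(0)$, and fix the other data. For almost all choices, every local minimizer satisfies the first- and second-order conditions above \cite{SR}. The global minimizer is unique wherever the concave function $q_0\mapsto z^*$ is differentiable. So almost every feasible instance with bounded $P$ has an exact folded relaxation.
\end{rem}

\section{Tight relaxations of polynomial size}

From now on $k$ is fixed, the data of (P) are rational with total bit length $L$, and $P$ may be unbounded. A polynomial with rational coefficients has \emph{polynomial size} if its degree and the bit lengths of its coefficients are bounded by a polynomial in $L$. A positive number is \emph{moderate} if the absolute value of its logarithm is bounded by a polynomial in $L$. All these bounding polynomials depend only on $k$. A \emph{rational map} is a vector of integer polynomials divided by one integer polynomial; it is defined where this denominator is non-zero.

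We use the following standard facts \cite[Chapters 10, 13 and 14]{BPR}. They concern finitely many integer polynomials of polynomial size in a \emph{fixed} number of variables. The bounds do not depend on the number of polynomials.
\begin{description}
\item[(F1)] A formula built from sign conditions on such polynomials with one block of quantifiers is equivalent over $\R$ to a quantifier-free formula in such polynomials.
\item[(F2)] A non-empty set defined by a quantifier-free formula in such polynomials contains a point whose norm is bounded by a moderate number.
\item[(F3)] If such a polynomial is univariate and non-zero, then its factors in $\mathbb Z[t]$ have polynomial size. The moduli of its non-zero complex roots, and the distances between its distinct complex roots, are moderate.
\end{description}

\subsection*{Arithmetic of the optimal value}

In the spirit of \cite{Bar,GP}, we first reduce to a fixed number of variables.

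\begin{lemma}\label{param}
Fix $m$. Let $F_\eta$ be a vector of $m$ quadratic functions of $x$, one of which is $\norm x^2$. Suppose that their coefficients are polynomials of polynomial size in a parameter $\eta$ of fixed (possibly zero) dimension. Then there is a finite family of rational maps $\Xi(\eta,\vartheta)$ of polynomial size, with $\vartheta\in\R^{m(m+2)}$, that has the following property. For every $\eta$ and every $x^0\in P$, some member $\Xi$ is defined at some $(\eta,\vartheta)$ and satisfies
\[
\Xi(\eta,\vartheta)\in P,\qquad F_\eta(\Xi(\eta,\vartheta))=F_\eta(x^0).
\]
\end{lemma}
\begin{proof}
Fix $\eta$ and $x^0$, and write $F=F_\eta$. Among the points of $P$ with $F(x)=F(x^0)$, choose one with the largest number of active rows. Let $I$ be the set of these rows and $E_0:=\{x:B_Ix=b_I\}$. The set $Z:=\{x\in P\cap E_0:F(x)=F(x^0)\}$ is non-empty and compact, and all rows outside $I$ are strictly satisfied on $Z$.

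Let $E\subseteq E_0$ be an affine space that meets $Z$, with $\dim E>m$. Choose a maximal subfamily $F_J$ of components of $F$ that is linearly independent on $E$ modulo constants. As $\dim E>m$, this family remains independent when a suitable coordinate function $x_j$ is added. Let $x'$ minimize $x_j$ on $Z\cap E$. On $E$ the values of $F_J$ determine those of $F$, and the rows outside $I$ are inactive at $x'$. So $x'$ is a local minimizer of $x_j$ on $\{x\in E:F_J(x)=F_J(x^0)\}$. By the Fritz John rule, $x'$ is a critical point of
\[
\varphi:=(\lambda\T F+\nu x_j)|_E
\]
for some $(\lambda,\nu)\ne0$ with $\lambda$ supported in $J$. By independence $\varphi$ is not constant. Having a critical point, it is not affine. Its critical set $E'$ is an affine subspace of $E$ that meets $Z$, and $\varphi$ is constant on $E'$. Thus $\lambda\T F$ is affine on $E'$ but not on $E$.

The linear space $\{\lambda\in\R^m:\lambda\T F\mbox{ is affine on }E\}$ therefore grows strictly when $E$ is replaced by $E'$. Starting from $E_0$, after at most $m$ steps we reach an affine space of dimension at most $m$ that meets $Z$.

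It remains to track sizes. Represent $E$ as $\{a+V\zeta\}$ with $V$ of full column rank. For $E_0$ there is such a representation with rational entries of polynomial bit length. The space $E'$ is given by the system
\[
V\T\nabla(\lambda\T F+\nu x_j)(a+V\zeta)=0,
\]
which is linear in $\zeta$. Select a nonsingular square submatrix of maximal order and apply Cramer's rule. This expresses a representation of $E'$ by quotients of determinants of order at most $n$, with a common denominator that is non-zero at the actual parameter values. Now regard $\eta$ and the pairs $(\lambda,\nu)$ of all steps as indeterminates. Each step increases degrees and bit lengths only polynomially, and the number of steps is bounded. Finally, at most $m$ coordinates $\zeta$ select a point of $Z$ in the last space. Let $\vartheta$ consist of these coordinates and the pairs $(\lambda,\nu)$. The resulting map $\Xi$ depends only on $I$, the indices $j$ and the selected submatrices, so there are finitely many such maps.
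\end{proof}

\begin{lemma}\label{alg}
If $z^*$ is finite, then it is a root of an irreducible integer polynomial of polynomial size. In particular, $|z^*|$ is zero or moderate.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{param} to $F=(f_0,\ldots,f_k,\norm x^2)$. The set of objective values of feasible points is the union of the finitely many sets $\{f_0(\Xi(\vartheta)):\Xi(\vartheta)\mbox{ is defined and feasible}\}$. So $z^*$ is the infimum of one of them. By (F1), this set is described by signs of univariate integer polynomials of polynomial size. Its boundary point $z^*$ is a root of one of the non-zero ones. Now use (F3).
\end{proof}

\subsection*{A polynomial bound on the level}

\begin{thm}\label{level}
Let $P$ be bounded, and suppose that {\rm(G)} holds with $\mu=z^*$ and some $\gamma>0$, as it does under the assumptions of Proposition~\ref{sosc}. Then $z_r^*=z^*$ for all $r\ge\chi_k(L)$, where the polynomial $\chi_k$ depends only on $k$.
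\end{thm}
\begin{proof}
Taking $w=0$ in (G) shows that $\bar x$ is the unique minimizer. By Lemma~\ref{param} for $F=(f_0,\ldots,f_k,\norm x^2)$, the point $\bar x$ is therefore a value of a rational map $\Xi_0(\eta)$ of polynomial size in a fixed number of variables. Let $a(\eta)$ be its numerator, and apply Lemma~\ref{param} again, to $F_\eta=(F,a(\eta)\T x)$.

Consider all $(\eta,u,T)$ with $T\ge1$ such that $\Xi_0(\eta)$ is defined and feasible, and (G) holds with
\[
\bar x=\Xi_0(\eta),\qquad\mu=f_0(\Xi_0(\eta)),\qquad c=T,\qquad\gamma=\omega=1/T .
\]
This set is non-empty. Here (G) depends on $x\in P$ only through $F_\eta(x)$. So it is a finite conjunction, over the maps $\Xi$ of the second family, of formulas universally quantified in $(\vartheta,w)$. By (F1) and (F2), the set contains a point with moderate $T$. Theorem~\ref{geo} gives $z_r^*\ge f_0(\Xi_0(\eta))\ge z^*$ once $4^r\ge\max\{T\alpha,T^2\beta\}$. Since $\alpha$ and $\beta$ are bounded by moderate numbers, the claim follows.
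\end{proof}

\subsection*{Exactness for every instance}

Condition (G) with $\mu=z^*$ and $\gamma>0$ excludes multiple minimizers and may fail at a degenerate one. To treat all instances, we round the objective value to an algebraic number of bounded degree and height. By Lemma~\ref{alg} this does not change the optimal value. We then use the curvature terms of Lemma~\ref{key} only for the rounding constraints, where the optimal point is unique and nondegenerate.

\begin{thm}\label{main}
Fix $k$. There is a polynomial-time algorithm which, given any feasible instance of {\rm(P)} with rational data, outputs rational symmetric matrices $M_0,\ldots,M_m,J$ such that
\[
z^*=\sup\Big\{\mu:\ \lambda\in\R^m,\ M_0+\sum_{i=1}^m\lambda_iM_i-\mu J\mbox{ is copositive}\Big\}.
\]
This includes the cases where $z^*$ is not attained or equals $-\infty$, with $\sup\emptyset=-\infty$.
\end{thm}
\begin{proof}
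The program will be the folded relaxation of a reformulation of (P), together with a lower bound on $\mu$. The constants $N,H,\sigma,R,\omega,K,r$ are chosen in this order. We take $N$ and $r$ to be fixed polynomials in $L$, and the others to be powers of two whose exponents are fixed polynomials in $L$. So the algorithm computes them from $L$ alone.

\medskip\noindent{\it Step 1: constants.}
By Lemma~\ref{alg}, choose $N\ge2$ and $H$ so that, if $z^*$ is finite, then $|z^*|\le H-2$ and $z^*$ is a root of a member $p^*$ of
\[
\mathcal I:=\Big\{p=\sum_{l=0}^Np_lt^l\in\mathbb Z[t]:\ |p_l|\le H\mbox{ for all }l,\ \ p\mbox{ is non-constant and irreducible over }\mathbb Q\Big\}.
\]
By (F3), applied to products of two members, there is a moderate $\sigma\le1$ such that
\begin{equation}\label{sep}
\mbox{distinct complex roots of members of $\mathcal I$ are at distance at least $\sigma$.}
\end{equation}
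If $z^*$ is finite, let $z^\pm$ be integer multiples of $\sigma/8$ with $z^*-\sigma/4\le z^-<z^*<z^+\le z^*+\sigma/4$. If $z^*=-\infty$, let $z^+:=-H$. These numbers have polynomial bit length and are used only in the analysis.

Apply Lemma~\ref{alg} to the minimization of $\norm x^2$ over the feasible points with $f_0(x)\le z^+$, a problem with $k+1$ quadratic constraints. It gives a moderate $R$ such that $P_R:=\{x\in P:\norm x_\infty\le R\}$ contains such a point.

For finite $z^*$, consider also
\[
\min\{t:\ x\in P_R,\ f_0(x)\le z^-,\ f_i(x)\le t,\ i\irg1k\}.
\]
By compactness, this problem is infeasible or has a positive minimum, and the minimum is moderate by Lemma~\ref{alg}. Hence there is a moderate $\omega$ such that
\begin{equation}\label{gap}
x\in P_R,\quad f_i(x)\le\omega\mbox{ for all }i\irg1k\qquad\Longrightarrow\qquad f_0(x)>z^*-\sigma/4 .
\end{equation}

\medskip\noindent{\it Step 2: the reformulation.}
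For $v\in\R^N$ put $G_j(v):=v_{j+1}-v_1v_j$, $j\irg1{N-1}$, and consider
\[
(\widehat{\rm P})\qquad
\begin{aligned}
\min\quad&v_1\\
\mbox{subject to}\quad&f(x)\le0,\quad f_0(x)-v_1-\sigma/4\le0,\quad G(v)\le0,\quad-G(v)\le0,\\
&x\in P_R,\quad|v_l|\le H^l\mbox{ for all }l,\quad p\in\mathcal I,\quad p_0+\textstyle\sum_{l=1}^Np_lv_l=0 .
\end{aligned}
\]
The last line has a bounded mixed-binary linear description that can be constructed in polynomial time. Indeed, encode the integers $p_l+H$ in binary. Membership in $\mathcal I$ is decidable in polynomial time \cite{LLL}, hence by a Boolean circuit constructible in polynomial time. Each gate is described by linear inequalities in binary variables. Each product $\zeta=\delta v_l$ of a bit $\delta$ with $v_l$ is described by $|\zeta|\le H^l\delta$ and $|\zeta-v_l|\le H^l(1-\delta)$. So $(\widehat{\rm P})$ has the form treated in Section~3, with the last line defining $X$. From here on $\alpha,\beta,Y_r$ and $\mathcal L$ refer to $(\widehat{\rm P})$. Both $\alpha$ and $\beta$ are bounded by moderate numbers.

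At a feasible point, $v_l=v_1^l$ and so $p(v_1)=0$. If $z^*$ is finite, then also $v_1\ge z^*-\sigma/4$, whence $v_1\ge z^*$ by \eqref{sep}. By the choice of $R$, there is a feasible point with $p=p^*$ and $v=\bar v:=(z^*,(z^*)^2,\ldots,(z^*)^N)$. Thus the optimal value of $(\widehat{\rm P})$ is $z^*$. If $z^*=-\infty$, there is a feasible point with $p(t)=t+H$ and $v_1=-H$.

The algorithm outputs $({\rm COP}_r)$ for $(\widehat{\rm P})$, with $r$ as in \eqref{r} below and with the extra constraint $\mu\ge1-H$, written over one copositive cone as in Section~2. If $z^*=-\infty$, this program is infeasible by \eqref{semi}, as required. So let $z^*$ be finite. Since $z^*>1-H$, by \eqref{semi} it suffices to find multipliers with $\mathcal L\ge z^*$ on $Y_r$.

\medskip\noindent{\it Step 3: multipliers and level.}
Telescoping gives
\begin{equation}\label{tel}
v_l-v_1^l=\sum_{j=1}^{l-1}v_1^{l-1-j}G_j(v).
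\end{equation}
Hence $p_0+\sum_lp_lv_l=0$ implies
\begin{equation}\label{pv}
p(v_1)=-\sum_{j=1}^{N-1}G_j(v)\sum_{l=j+1}^Np_lv_1^{l-1-j}.
\end{equation}
Write $p^*(t)=(t-z^*)\tilde p(t)$, and on $U:=[z^*-\sigma/4,z^*+\sigma/4]$ define
\[
\phi_j(t):=\frac1{\tilde p(t)}\sum_{l=j+1}^Np_l^*t^{l-1-j},\qquad j\irg1{N-1}.
\]
The roots of $p^*$ are simple and its leading coefficient is a non-zero integer. So \eqref{sep} gives $|\tilde p|\ge(\sigma/2)^N$ on $U$. Also $\tilde p$, the numerators of the $\phi_j$, and their derivatives are bounded on $U$ by moderate numbers. Together with \eqref{tel} and \eqref{pv}, this yields a moderate $K\ge1$ such that
\begin{gather}
\norm{\phi(t)}\le K,\qquad\norm{\phi(t)-\phi(z^*)}\le K|t-z^*|,\label{K1}\\
|p(v_1)|\le K\norm{G(v)},\qquad\norm{v-\bar v}\le K\min\{1,\,|v_1-z^*|+\norm{G(v)}\},\label{K2}
\end{gather}
for all $t\in U$ and all $(v,p)$ satisfying the last line of $(\widehat{\rm P})$. Choose $r$, polynomial in $L$, so that $\eps=4^{-r}$ satisfies
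\begin{equation}\label{r}
\eps\alpha\le\omega,\qquad KN\eps\alpha\le(\sigma/4)^N,\qquad8K^4\eps\beta\le\sigma .
\end{equation}

We apply Lemma~\ref{key} at an optimal point of $(\widehat{\rm P})$ with $v=\bar v$. For the constraint $\pm G_j\le0$ we take $u_i=\max\{\pm\phi_j(z^*),0\}$ and $c_i=2K^2$. For all other constraints we take $u_i=c_i=0$. By \eqref{res}, the two components $w_j^\pm$ of $w(y)$ that belong to $\pm G_j$ satisfy $w_j^\pm\ge\pm G_j$. Their contribution to $u\T w(y)$ is therefore at least $\phi_j(z^*)G_j$, and $(w_j^+)^2+(w_j^-)^2\ge G_j^2$. The forms $\Delta_i$ of these constraints involve only $v$, so their sum is at most $\beta\norm{v-\bar v}^2$. Writing $G=G(v)$, we obtain on $Y_r$
\[
\mathcal L-z^*\ \ge\ \Psi:=v_1-z^*+\phi(z^*)\T G+2K^2\big(\norm G^2-\eps\beta\norm{v-\bar v}^2\big).
\]

\medskip\noindent{\it Step 4: $\Psi\ge0$ on $Y_r$.}
Take any point of $Y_r$. It satisfies the last line of $(\widehat{\rm P})$ exactly, and by \eqref{res} it violates each quadratic constraint by at most $\eps\alpha$. So \eqref{K2} and \eqref{r} give
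\[
|p(v_1)|\le K\norm G\le(\sigma/4)^N\le\sigma/4 .
\]
The leading coefficient of $p$ has modulus at least one, so some complex root $\zeta$ of $p$ satisfies $|v_1-\zeta|\le\sigma/4$. This root is within $\sigma/2$ of its complex conjugate, hence real by \eqref{sep}. Since $\eps\alpha\le\min\{\omega,\sigma/4\}$, \eqref{gap} yields
\[
\zeta\ge v_1-\sigma/4\ge f_0(x)-3\sigma/4>z^*-\sigma .
\]
By \eqref{sep}, only two cases remain.

{\it Case 1: $\zeta\ge z^*+\sigma$.} Then \eqref{K1}--\eqref{r} give
\[
\Psi\ge\tfrac34\sigma-K\norm G-2K^4\eps\beta\ge\tfrac14\sigma>0 .
\]

{\it Case 2: $\zeta=z^*$.} Then $v_1\in U$. The irreducible polynomials $p$ and $p^*$ share a root, so they are proportional and \eqref{pv} holds for $p^*$. Dividing it by $\tilde p(v_1)$ gives $v_1-z^*=-\phi(v_1)\T G$. By \eqref{K1}, $|v_1-z^*|\le K\norm G$ and
\[
v_1-z^*+\phi(z^*)\T G=(\phi(z^*)-\phi(v_1))\T G\ge-K^2\norm G^2 .
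\]
By \eqref{K2}, $\norm{v-\bar v}\le2K^2\norm G$. Hence \eqref{r} gives
\[
\Psi\ge K^2(1-8K^4\eps\beta)\norm G^2\ge0 .
\]
Thus $\mathcal L\ge z^*$ on $Y_r$, which completes the proof.
\end{proof}

\begin{rem}{\bf(Scope)}
With $k=2$, Theorem~\ref{main} covers every rational instance of the model in \cite{BJL}, including all extended CDT problems. As in \cite[Theorem 4.1]{BJL}, exactness means equality of optimal values; attainment of the supremum is not claimed. The reformulation $(\widehat{\rm P})$ involves $f_0$, and we have not tried to make its size practical. The relaxations of Theorems~\ref{geo} and~\ref{level} need no rounding constraints. Copositive programs remain NP-hard, but since the cone is of the same kind, the semidefinite and linear approximation hierarchies of \cite[Section 6]{BJL} apply to all relaxations constructed here.
\end{rem}

\end{document}
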